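# An Optimal Algorithm for Computing Dominant Generalized Eigenspaces, Even When the k-th Eigenvalue Is Repeated

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how many matrix-vector products are needed in high dimension to compute a top-$k$ generalized eigenspace of a symmetric pair $(A,B)$ with $B$ positive definite. The $k$-th eigenvalue may have any multiplicity. Let $L$ bound $\lambda_k-\lambda_n$, let $\Delta$ be the gap below the copies of $\lambda_k$, and let $\kappa$ be the condition number of $B$. From a random start and in $O(nk)$ memory, our algorithm uses $O(k\sqrt{L/\Delta}\,\ell)$ products with $A$ and $O(k\sqrt{\kappa L/\Delta}\,\ell)$ products with $B$. Here $\ell$ is a single logarithm, and the gap above $\lambda_k$ enters only inside it. This improves the bound of Xu and Li (2020), which is quadratic in both inverse gaps. It also removes the logarithmic factor that accelerated solvers pay for linear systems in $B$. We prove that both counts are optimal among adaptive randomized algorithms, including the factors $k$ and $\ell$.

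## 1 INTRODUCTION

Generalized eigenspaces underlie canonical correlation analysis (CCA), discriminant analysis and many problems in scientific computing. Let $A,B\in\mathbb R^{n\times n}$ be symmetric with $B\succ0$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the generalized eigenvalues of the pair. For $1\le k<n$, the task is to solve

$$\max_{X\in\mathrm{gSt}_B(n,k)}\ \tfrac12\operatorname{tr}(X^\top AX),\qquad \mathrm{gSt}_B(n,k)=\{X\in\mathbb R^{n\times k}:X^\top BX=I\},\tag{1}$$

without factorizing $B$.

Most analyses require $\lambda_k>\lambda_{k+1}$. Xu and Li (2020) dropped this requirement. If $\lambda_k=\lambda_{k+1}$, they use the smaller, $\Delta_\dagger$, of the gaps above and below the cluster of eigenvalues equal to $\lambda_k$. Their main theorem states that an inexact Riemannian gradient method reaches accuracy $\epsilon$ in time

$$O\Big(\big(\mathrm{nnz}(A)+\mathrm{nnz}(B)\sqrt{\kappa}\log\tfrac{\lambda_1}{\Delta_\dagger}\big)\big(\tfrac{\lambda_1}{\Delta_\dagger}\big)^2\log\tfrac1\epsilon\Big).\tag{2}$$

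The dependence on $k$ and on the starting point is not displayed in (2).

In this work we give an algorithm with the same guarantee. For a spectrum in $[-\lambda_1,\lambda_1]$ and constant failure probability, its running time is

$$O\Big(k\big(\mathrm{nnz}(A)+\mathrm{nnz}(B)\sqrt{\kappa}+nk\big)\sqrt{\tfrac{\lambda_1}{\Delta}}\,\log\tfrac{n\lambda_1}{\Delta_\dagger\epsilon}\Big),\tag{3}$$

where $\Delta\ge\Delta_\dagger$ is the lower gap alone. We also prove matching lower bounds for the products with $A$ and with $B$.

When $B=I$, a logarithmic dependence on the upper gap is easy to obtain, by giving a Chebyshev filter a root at $\lambda_k$. For a general pair, this would require a highly accurate solve with $B$ at every step, and the logarithm in (3) would be squared. We avoid all accurate solves with two tools. The first is a Newton step that removes a fixed fraction of a suitable potential, even far from the solution and with a crude inner solve. The second is a penalty, maintained by rank-$k$ updates, that pushes the surplus copies of $\lambda_k$ down the spectrum without computing them.

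Section 2 reviews earlier work, and Sections 3 and 4 give background. Section 5 presents the algorithm, Section 6 states the theorems and lemmas, and Section 7 concludes. All proofs are in the supplementary material after the references.

## 2 RELATED WORK

To compare rates, take $A\succeq0$ and write $g=(\lambda_k-\lambda_{k+1})/\lambda_k$. The inexact power method of Ge et al. (2016) needs $\tilde O(k\sqrt\kappa/g)$ products with $B$. LazyEV (Allen-Zhu and Li, 2017) reduces this to $\tilde O(k\sqrt{\kappa/g})$, and its gap-free version converges sublinearly. Mai and Johansson (2019) reach the accelerated rate with momentum. For $k=1$ and a random start, their bound reads

$$O\Big(\sqrt{\kappa/g}\,\big(\log n\,\log\tfrac ng+\log\tfrac1g\,\log\tfrac1\epsilon\big)\Big).$$

Ours is $O(\sqrt{\kappa/g}\,\log\frac{n}{g\epsilon})$ in that case. Noise-tolerant momentum methods were developed further by Xu and Li (2022), Xu (2023) and Aguié et al. (2026). Their noise conditions shrink with the gap, so the inner solves still cost a logarithmic factor. They also need a gap at or below the block size, which for a repeated $\lambda_k$ means a block containing the whole cluster. The accelerated guarantees of Shao et al. (2024) and Alimisis et al. (2024) are local. For $B=I$, Massey (2021) analyzes block Krylov spaces when the $k$-th gap vanishes, and Meyer et al. (2024) show that small interior gaps cost single-vector Krylov methods only logarithmically.

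Several of our ingredients are classical. Iterating with polynomials in $A-\theta B$ goes back to Scott (1981); see also Golub and Ye (2002). Trace minimization under an indefinite constraint is due to Kovač-Striko and Veselić (1995), and Sato (2026) studies Newton methods on the corresponding manifold. Our correction equations are of the type introduced by Sameh and Wisniewski (1982) and Sleijpen and van der Vorst (1996). To our knowledge, the global contraction in Lemma 6.6 and the penalty scheme are new.

For lower bounds, Simchowitz et al. (2018) proved that $\Omega(k\log n/\sqrt g)$ products are necessary for the standard problem, using a determinant as a potential. Dereziński et al. (2026) and Shamir (2026) obtained the sharp dependence on $\epsilon$ for linear systems, building on the Krylov simulation of Chewi et al. (2024). We use Shamir's form of that simulation. We combine it with a determinant identity for the backward shift, which makes the factor $k$ multiply every term in $\ell$.

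## 3 RITZ VALUES AND THE INDEFINITE STIEFEL MANIFOLD

Unmarked norms are Euclidean or spectral, and $\mathrm{col}(X)$ is the column space of $X$. The *Ritz values* of $(H,B)$ on a subspace are the generalized eigenvalues of the restricted pair. The *top-$k$ Ritz space* is spanned by eigenvectors for the $k$ largest of them. We write $\theta_1(X)\ge\dots\ge\theta_k(X)$ for the Ritz values of $(A,B)$ on $\mathrm{col}(X)$. We freely use the min-max principle, interlacing and Weyl's inequality (Horn and Johnson, 2013).

Call a symmetric $H$ *admissible* if it has $k$ positive and $n-k$ negative eigenvalues. Call a $k$-dimensional subspace $\mathrm{col}(X)$ *$H$-positive* if $X^\top HX\succ0$. For such a subspace put

$$\phi_H(X)=\operatorname{tr}\big((X^\top HX)^{-1}X^\top BX\big).$$

This is the sum of the reciprocal Ritz values of $(H,B)$. Its minimum $\phi_H^*$ is the sum of the reciprocals of the positive generalized eigenvalues. Within any larger space that contains an $H$-positive subspace, $\phi_H$ is minimized by the top-$k$ Ritz space.

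A *normalized basis* $Y=[y_1,\dots,y_k]$ of $\mathrm{col}(X)$ satisfies

$$Y^\top HY=I,\qquad Y^\top BY=\Omega=\mathrm{diag}(\omega_1,\dots,\omega_k).$$

By the law of inertia, $-H$ is positive definite on $\mathcal T=\{z:Y^\top Hz=0\}$. For $Z=[z_1,\dots,z_k]$ with columns in $\mathcal T$, the second-order model for the decrease of $\phi_H$ is

$$\mathcal G(Z)=-\sum_{i=1}^k\big(2y_i^\top Bz_i+z_i^\top(B-\omega_iH)z_i\big).\tag{4}$$

Maximizing it amounts to solving $k$ separate positive definite systems on $\mathcal T$.

## 4 CANONICAL CORRELATION ANALYSIS

Given covariance matrices $C_{xx},C_{yy}\succ0$ and a cross-covariance $C_{xy}$, take

$$A=\begin{pmatrix}0&C_{xy}\\C_{xy}^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}C_{xx}&0\\0&C_{yy}\end{pmatrix}.$$

The positive generalized eigenvalues are the nonzero canonical correlations, and $\lambda_n=-\lambda_1$. So (3) applies.

Suppose $X\in\mathrm{gSt}_B(n,k)$ has $\theta_k(X)>0$. Its two blocks $\Phi,\Psi$ then have rank $k$. By interlacing, the canonical correlations of the problem restricted to $\mathrm{col}(\Phi)$ and $\mathrm{col}(\Psi)$ sum to at least $\operatorname{tr}(X^\top AX)$. Our guarantee on the trace therefore transfers to $k$-CCA after one dense problem of order $k$.

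## 5 PROPOSED ALGORITHM

The algorithm receives tolerances $\epsilon,\eta\in(0,\frac12]$ and numbers $\kappa\ge1$ and $0<\delta\le\Delta\le L\le\rho$ such that

$$\kappa^{-1}I\preceq B\preceq I,\qquad \lambda_n\ge0,\quad\lambda_k\le L,\quad\lambda_1\le\rho,\qquad\text{no }\lambda_j\text{ lies in }(\lambda_k-\Delta,\lambda_k).\tag{5}$$

The conditions $B\preceq I$ and $\lambda_n\ge0$ are normalizations. Scaling the pair, or adding a multiple of $B$ to $A$, does not change the eigenspaces. A spectrum in $[-\lambda_1,\lambda_1]$ gives $L=\rho=2\lambda_1$ after shifting. The multiplicity of $\lambda_k$ is not an input.

**Preconditioning.** Let $R$ be the polynomial in $B$ from Lemma 6.3. Replace $(A,B)$ implicitly by $(RAR/\Delta,\,RBR)$, and divide $\delta,\Delta,L,\rho$ by $\Delta$. In the rest of this section, and in Lemmas 6.4, 6.5 and 6.8, we therefore have

$$0.9I\preceq B\preceq I,\qquad\delta\le\Delta=1\le L\le\rho .$$

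**Filters.** Put $K_s=A-sB$ and $m=\lceil\sqrt L\rceil$. With $T_q$ the Chebyshev polynomial of degree $q$, let

$$c_q(x)=T_q(1+2x/L),\qquad p(x)=c_{4m}(x+0.4)/c_{4m}(0.4).$$

We have $|c_q|\le1$ on $[-L,0]$, and $c_q(h)\ge\frac12e^{q\sqrt{h/L}}$ for $0\le h\le L$. Hence

$$|p|\le\tfrac14\text{ on }[-L-0.4,-0.4],\qquad p(0)=1,\qquad p\text{ is positive and increasing on }[-0.4,\infty).\tag{6}$$

**Parameters.** Set

$$\Gamma=n^3\Big(\frac{10L}\eta\Big)^2,\quad\chi=\frac{\delta\epsilon}{10^4k\rho^2},\quad t_*=\Big\lceil3524\log\frac1\chi\Big\rceil,\quad\xi=\frac\chi{t_*},\quad\zeta=\Big(\frac{\xi}{10k\rho\Gamma}\Big)^4,\quad\tau=2k\sqrt\zeta .$$

**Algorithm 1.** Each $G$ is a fresh $n\times k$ standard Gaussian matrix.

*Stage 1: compute $\lambda_k$.*

1. Set $s=0$ and $h=L/3$. Let $X$ be any $n\times k$ matrix of rank $k$.
2. While $h>1/6$:
   - Set $W=c_q(K_{s+h})G$ with $q=\lceil2\sqrt{L/h}\log(6\Gamma L)\rceil$.
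   - If $W^\top K_{s+h}W\succ0$, set $(s,X)\leftarrow(s+h,W)$.
   - Set $h\leftarrow2h/3$.
3. Repeat $\lceil\log_2(1/\zeta)\rceil$ times: $X\leftarrow p(K_{\theta_k(X)})X$.
4. Set $\sigma=\theta_k(X)$ and $K=K_\sigma$.

*Stage 2: build a filter for the surplus copies of $\lambda_k$.*

5. Set $W=p(K)^jG$ with $j=\lceil\log_4(\Gamma L/\zeta)\rceil$.
6. Let $V$ be an orthonormal basis of the top-$k$ Ritz space of $(K,I)$ on $\mathrm{col}[W,KW]$.
7. Define implicitly $\Pi=I-VV^\top$ and $S=\Pi\,p(\Pi K\Pi-2\tau I)\,\Pi$.

*Stage 3: penalized Newton iteration.* Write $H_t=K+\frac14B-F_t^\top F_t$.

8. Set $X_0=V$ and $F_0=B-VV^\top$.
9. For $t=0,\dots,t_*-1$:
   - Set $F_{t+1}=B+(SF_tX_t-BX_t)X_t^\top$, stored through its two $n\times k$ factors.
   - Compute a normalized basis $Y$ of $\mathrm{col}(X_t)$ for $H_{t+1}$.
   - Obtain $Z$ from $3m$ conjugate gradient steps, started at zero, on each column of (4) with $H=H_{t+1}$.
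   - Let $X_{t+1}$ be an orthonormal basis of the top-$k$ Ritz space of $(H_{t+1},B)$ on $\mathrm{col}[Y,Z]$.
10. Return $R$ times a $B$-orthonormal basis of $\mathrm{col}(X_{t_*})$.

The algorithm reports failure if a step is undefined. We work in exact arithmetic and charge $O(k^3)$ for a dense eigenproblem of order at most $2k$.

## 6 ANALYSIS

**Structure of Solution Space.** We adopt the definitions of Xu and Li (2020). Let $u_1,\dots,u_n$ be $B$-orthonormal generalized eigenvectors and $U_j=[u_1,\dots,u_j]$. Let $\Delta_j=\lambda_j-\lambda_{j+1}$, with $\Delta_0=\Delta_n=\infty$. Let $k''$ be the last index with $\lambda_{k''}=\lambda_k$. If $k''=k$, put $k'=k$. Otherwise let $k'$ be the number of eigenvalues exceeding $\lambda_k$. The solution set $\mathcal U$ of (1) consists of the $X$ with $\mathrm{col}(U_{k'})\subseteq\mathrm{col}(X)\subseteq\mathrm{col}(U_{k''})$. Finally, $\Delta_\dagger=\min\{\Delta_{k'},\Delta_{k''}\}$.

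**Potential Function.** Accuracy is measured by their potential

$$\psi(X,\mathcal U)=\max_{l\in\{k',k''\}}\ -\sum_{i=1}^{\min\{k,l\}}\log\cos^2\vartheta_i(X,U_l),$$

where the $\vartheta_i$ are principal angles in the $B$ inner product. For the original input, put

$$\ell=\log\frac{n\rho}{\delta\epsilon\eta}.$$

**Theorem 6.1.** *Assume (5). With probability at least $1-\eta$, Algorithm 1 returns $X\in\mathrm{gSt}_B(n,k)$ with*

$$\sum_{i\le k}\lambda_i-\operatorname{tr}(X^\top AX)\le\delta\epsilon/4 .$$

*If $\delta\le\Delta_\dagger$, this implies $\psi(X,\mathcal U)<\epsilon$. The algorithm uses*

$$O\big(k\sqrt{L/\Delta}\,\ell\big)\text{ products with }A\qquad\text{and}\qquad O\big(k\sqrt{\kappa L/\Delta}\,\ell\big)\text{ products with }B.$$

*It needs $O(nk)$ working memory and time $O\big(k(\mathrm{nnz}(A)+\sqrt\kappa\,\mathrm{nnz}(B)+nk)\sqrt{L/\Delta}\,\ell\big)$. All implied constants are absolute.*

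**Theorem 6.2.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2$, $\rho=L\ge16\Delta$, $\eta=\frac13$ and $0<\epsilon\le\frac12$. Let $0<\delta\le\Delta$, with $\delta=\Delta$ if $k=1$. Suppose $n\ge C(k\kappa\ell L/\Delta)^7$.*

*Consider an adaptive randomized algorithm that accesses $A$ and $B$ through matrix-vector products. Suppose it achieves $\psi(X,\mathcal U)<\epsilon$ with probability at least $\frac23$ on every pair satisfying (5) and $\Delta_\dagger\ge\delta$. Then its worst-case number of products with $A$ is at least $ck\sqrt{L/\Delta}\,\ell$, and its worst-case number of products with $B$ is at least $ck\sqrt{\kappa L/\Delta}\,\ell$. Each bound holds even if the other matrix is given for free.*

The restriction for $k=1$ is natural, because then $\Delta_\dagger=\Delta_{k''}$.

We now state the lemmas behind these results. The condition number is handled once, by a polynomial of constant accuracy.

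**Lemma 6.3.** *If $\kappa^{-1}I\preceq B\preceq I$, there is a polynomial $R$ in $B$ of degree $O(\sqrt\kappa)$ with $0.9I\preceq RBR\preceq I$. It can be applied by a three-term recurrence.*

The first two stages apply polynomials only to matrices that we can multiply by exactly. The next two lemmas hold together with probability at least $1-\eta$.

**Lemma 6.4.** *Stage 1 gives $0\le\lambda_k-\sigma\le\zeta$.*

**Lemma 6.5.** *Stage 2 gives $V^\top KV\succeq-\xi I$ and $\|S\|\le1$. Moreover, there is a subspace $\mathcal N\perp\mathrm{col}(V)$ of dimension $k''-k$ whose orthogonal projector $Q$ commutes with $S$ and satisfies*

$$\|KQ\|\le\xi,\qquad\|(S-I)Q\|\le\xi,\qquad\|S(I-Q)\|\le\tfrac14 .$$

The following lemma is the reason that crude solves suffice. It assumes neither closeness to the solution nor separation among the top $k$ eigenvalues.

**Lemma 6.6.** *Let $H$ be admissible and let $Y$ be a normalized basis of an $H$-positive subspace. Suppose $\mathcal G(Z)\ge\frac12\max\mathcal G$. If $X^+$ spans the top-$k$ Ritz space of $(H,B)$ on $\mathrm{col}[Y,Z]$, then*

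$$\phi_H(Y)-\phi_H(X^+)\ge\tfrac14\big(\phi_H(Y)-\phi_H^*\big).$$

Subtracting $BQB$ from $K+\frac14B$ would open a constant gap at index $k$. However, one accurate product with $Q$ would cost order $m\ell$ products with $K$. Stage 3 subtracts $F_t^\top F_t$ instead, which carries an excess positive semidefinite term. The next lemma bounds the effect of that excess by quantities on which the iteration makes progress.

**Lemma 6.7.** *Let $\tilde H$ and $H=\tilde H-D$ be admissible, with $0\preceq D\preceq2B$. Suppose all generalized eigenvalues of $(\tilde H,B)$ have modulus at least $\frac15$. Let $Y$ be a normalized basis for $H$ with $\Omega\preceq5I$. Then*

$$\phi_H^*-\phi_{\tilde H}^*\le22\operatorname{tr}(\Omega Y^\top DY)+880\big(\phi_H(Y)-\phi_H^*\big).$$

We apply it to the splitting $H_t=\tilde H_t-D_t$, where

$$\tilde H_t=K+\tfrac14B-F_t^\top QF_t,\qquad D_t=F_t^\top(I-Q)F_t .$$

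**Lemma 6.8.** *Assume the conclusions of Lemmas 6.4 and 6.5, and put $d_i=\lambda_i-\lambda_k+\frac14$. For $t\le t_*$ we have $\|F_t\|^2\le3$ and $0\preceq D_t\preceq2B$. For $i\le k$, the $i$-th generalized eigenvalue of $(\tilde H_t,B)$ is within $14\chi$ of $d_i$. All the others are at most $-\frac12$.*

We turn to the lower bound. Let $\mu$ be the semicircle probability measure on $[-1,1]$. For a polynomial $f$ with values in $\mathbb R^t$, put

$$\|f\|_\mu^2=\int\|f\|^2d\mu,\qquad(\partial_yf)(x)=\frac{f(x)-f(y)}{x-y}.$$

Write $s_j(\cdot)$ for the $j$-th largest singular value.

**Lemma 6.9.** *Let $\mathcal P$ be a space of such polynomials, of finite dimension $d\ge r$, that is closed under every $\partial_y$. Let $0<\beta\le\gamma$, $x_0=1+\gamma$ and $x_1=x_0+\beta$. The map $E:f\mapsto f(x_1)-f(x_0)$ on $(\mathcal P,\|\cdot\|_\mu)$ satisfies*

$$s_r(E)\le\frac{\beta}{2\gamma^2}\,e^{8\sqrt\gamma\,d/r}.$$

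**Lemma 6.10.** *Let $0<\beta\le\gamma\le1$, $0<\epsilon\le\frac12$, $r=\max\{k-1,1\}$ and $\ell_0=\log\frac{n\gamma}{\beta\epsilon}$. Suppose $n\ge C(k\ell_0/\gamma)^7$ for a large absolute constant $C$. There is a random symmetric $n\times n$ matrix $M$ with the following properties.*

*(a) Its eigenvalues are $x_1=1+\gamma+\beta$ with multiplicity $r$, then $x_0=1+\gamma$ with multiplicity at least $2$, and otherwise lie in $(-1,1)$.*

*(b) Let an algorithm make at most $r\ell_0/(128\sqrt\gamma)$ products with $M$ and output a $k$-dimensional subspace. With probability at least $\frac45$, some unit eigenvector for $x_1$ has distance more than $\sqrt\epsilon$ from that subspace.*

We close the section with three remarks.

**1)** The trace guarantee in Theorem 6.1 makes no assumption on the upper gap. That gap is needed only to pass from the trace to $\psi$.

**2)** The dimension required in Theorem 6.2 is only polylogarithmic in $\Delta/(\delta\epsilon)$. So each of $\log n$, $\log(1/\epsilon)$ and $\log(\Delta/\delta)$ is separately necessary.

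**3)** Given $\delta\le\Delta_\dagger$, the value of $\Delta$ need not be known. Run the algorithm with $\Delta=\max\{\delta,4^{-j}L\}$ for $j=0,1,\dots$, and keep the output of largest trace. The costs grow geometrically. The best output so far therefore meets the guarantee after the work stated in Theorem 6.1 for $\Delta=\min\{\Delta_{k''},L\}$, although this gives no stopping rule.

## 7 CONCLUSION

In the range of Theorem 6.2, a dominant generalized eigenspace costs $\Theta(k\sqrt{L/\Delta}\,\ell)$ products with $A$ and $\Theta(k\sqrt{\kappa L/\Delta}\,\ell)$ products with $B$. One algorithm attains both counts in linear memory, whatever the multiplicity of $\lambda_k$. The result concerns a new algorithm, and does not sharpen the rate of the gradient iteration of Xu and Li. We have not optimized constants, run experiments or studied rounding errors. A simple floating-point method with the same bounds remains to be found.

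## SUPPLEMENTARY MATERIAL

### A. The upper bound

**Proof of Lemma 6.3.** Let $N=\lceil40\pi\sqrt\kappa\rceil$. The Fejér mean of $\operatorname{sign}(\sin u)$ is

$$w(u)=\frac4\pi\sum_{0<j<N,\ j\text{ odd}}\Big(1-\frac jN\Big)\frac{\sin ju}{j}.$$

The Fejér kernel is a probability density on $[-\pi,\pi]$ bounded by $\pi/(2Nv^2)$ at $v$. Its mass outside $[-u,u]$ is thus at most $\pi/(Nu)$. It follows that $1-2\pi/(Nu)\le w(u)\le1$ for $0<u\le\pi/2$.

Put $x=\sin^2u$. The functions $a_j=\sin ju/\sin u$ satisfy $a_{\pm1}=\pm1$ and $a_{j+2}=(2-4x)a_j-a_{j-2}$. So $w(u)/\sin u$ is a polynomial $r(x)$ of degree less than $N/2$. For $x\in[1/\kappa,1]$ we have $u\ge\kappa^{-1/2}$, and hence $x\,r(x)^2=w(u)^2\in[0.95^2,1]$. Take $R=r(B)$. ∎

**Two preliminary facts.** Since $K_s=B^{1/2}(B^{-1/2}AB^{-1/2}-sI)B^{1/2}$, Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9) shows that the ordered eigenvalues of $K_s$ are

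$$\mu_i=b_i(\lambda_i-s),\qquad b_i\in[0.9,1].\tag{7}$$

They lie in $[-L,\rho]$ when $s\in[0,L]$.

Next, let $[V_1,V_2]$ be an orthonormal eigenbasis of the current matrix $K_s$, where $V_1$ holds the top $k$ eigenvectors. Let $M_1,M_2$ be the corresponding diagonal eigenvalue matrices. Call a draw $G$ *good* if $\|V_2^\top G(V_1^\top G)^{-1}\|\le\Gamma$.

Put $\eta'=\eta/(10L)$. By Markov's inequality, $\|G\|_F\le n/\eta'$ except with probability $\eta'$. Each row of $(V_1^\top G)^{-1}$ has norm distributed as $1/|N(0,1)|$. So $\|(V_1^\top G)^{-1}\|_F\le k^{3/2}/\eta'$ except with probability $\eta'$. A fresh draw is therefore good with conditional probability at least $1-2\eta'$. There are at most $\lceil\log_{3/2}2L\rceil+1\le5L$ draws, so all are good with probability at least $1-\eta$. We assume this from now on.

For a polynomial $f$ that does not vanish on $M_1$,

$$\mathrm{col}(f(K_s)G)=\mathrm{col}(V_1+V_2C),\qquad C=f(M_2)\,V_2^\top G(V_1^\top G)^{-1}f(M_1)^{-1}.\tag{8}$$

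**Proof of Lemma 6.4.** We claim that Step 2 maintains

$$s\le\theta_k(X)\le\lambda_k\le s+3h\le L.$$

This holds initially, and it is preserved when the test succeeds. It remains to show that the test succeeds whenever $\lambda_k\ge s+2h$.

In that case $K_{s+h}$ has $\mu_k\ge0.9h$, and $c_q(0.9h)\ge3\Gamma L$. In (8), the rows of $C$ that belong to negative eigenvalues therefore form a matrix of norm at most $1/(3L)$. For $x=(V_1+V_2C)a$ with $a\ne0$, we get

$$x^\top K_{s+h}x\ge\big(0.9h-\tfrac1{9L}\big)\|a\|^2>0,$$

because $h>1/6$. This proves the claim. In particular $\lambda_k-\theta_k(X)\le\frac12$ after Step 2.

Consider one pass of Step 3. Put $s=\theta_k(X)$ and $e=\lambda_k-s\in[0,\frac12]$. By (7), the spectrum of $K_s$ lies in $[-L,-0.45]\cup[0.9e,\rho]$. Hence $|K_s|\succeq0.9e\,B$.

Split a nonzero $x\in\mathrm{col}(X)$ as $x_++x_-$ along the nonnegative and negative eigenspaces of $K_s$. Since $x^\top K_sx\ge0$, we have $x_+\ne0$ and $x_-^\top|K_s|x_-\le x_+^\top|K_s|x_+$. By (6), the vector $y=p(K_s)x$ is nonzero and satisfies $y_-^\top|K_s|y_-\le\frac1{16}y_+^\top|K_s|y_+$. Therefore

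$$y^\top K_sy\ge\tfrac{15}{17}\,y^\top|K_s|y\ge\tfrac e2\,y^\top By .$$

So each pass preserves the rank and at least halves $e$. ∎

**Proof of Lemma 6.5.** By (7), the eigenvalues of $K$ satisfy $\mu_k,\dots,\mu_{k''}\in[0,\zeta]$, and $\mu_j\in[-L,-0.8]$ for $j>k''$. Split $V_2=[V_c,V_-]$ after index $k''$. By (6) and (8), $\mathrm{col}(W)$ has a basis

$$\hat W=V_1+V_cC_c+V_-C_-,\qquad\|C_c\|\le\Gamma,\quad\|C_-\|\le\zeta/L .$$

It follows that $\hat W^\top\hat W\succeq I$, that $\hat W^\top K\hat W\succeq-\zeta I$, and that $\|K\hat W-V_1M_1\|\le2\Gamma\zeta$.

Let $\nu_1\ge\dots\ge\nu_k$ be the eigenvalues of $V^\top KV$. The trial space $\mathrm{col}(\hat W)$ gives $\nu_k\ge-\zeta\ge-\xi$. We claim that

$$0\le\mu_i-\nu_i\le2\sqrt\zeta\qquad(i\le k).$$

This is immediate if $\mu_i\le\sqrt\zeta$. Otherwise, divide the first $i$ columns of $K\hat W$ by $\mu_1,\dots,\mu_i$. The result is within $2\Gamma\sqrt\zeta\le\frac12$ of the first $i$ columns of $V_1$ in norm. So a unit vector in its span has a component of norm at most $4\Gamma\sqrt\zeta$ outside the top $i$ eigenvectors. Since $\mu_i-\mu_n\le2\rho$, the min-max principle gives $\nu_i\ge\mu_i-32\rho\Gamma^2\zeta\ge\mu_i-2\sqrt\zeta$.

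Let $\nu_{k+1}\ge\dots\ge\nu_n$ be the eigenvalues of the compression of $K$ to $\mathrm{col}(V)^\perp$. Interlacing gives $\nu_j\ge\mu_j$ for $j>k$, and comparing traces gives

$$\sum_{j>k}(\nu_j-\mu_j)=\sum_{i\le k}(\mu_i-\nu_i)\le\tau .$$

Thus $\nu_{k+1},\dots,\nu_{k''}\in[0,2\tau]$, and the later $\nu_j$ lie in $[-L,-0.4]$. Let $\mathcal N$ be the eigenspace of the compression for the first group.

Comparing Frobenius norms gives $2\|\Pi KV\|_F^2=\sum_j(\mu_j^2-\nu_j^2)\le4\rho\tau$. Hence $\|KQ\|\le2\tau+\sqrt{2\rho\tau}\le\xi$.

The matrix $S$ vanishes on $\mathrm{col}(V)$ and acts by $p(\nu_j-2\tau)$ on the eigenvectors of the compression. So it commutes with $Q$, and (6) gives $\|S(I-Q)\|\le\frac14$. Finally, $p(x)=\prod_{j=1}^{4m}(1+x/\alpha_j)$ with every $\alpha_j\ge0.4$. On $[-2\tau,0]$ we therefore have $1\ge p\ge1-20m\tau\ge1-\xi$. This gives the two remaining bounds. ∎

**Proof of Lemma 6.6.** Any $Z$ with columns in $\mathcal T$ has a singular value decomposition $Z=\sum_js_jq_je_j^\top$ for the inner product $-H$ on $\mathcal T$. Here the $e_j\in\mathbb R^k$ are orthonormal, $q_j\in\mathrm{col}(Z)$, and the $q_j$ are orthonormal for $-H$. Put

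$$a_j=e_j^\top\Omega e_j+q_j^\top Bq_j,\qquad b_j=-q_j^\top BYe_j .$$

Then $2|b_j|<a_j$, because $Ye_j\ne\pm q_j$. Substituting in (4) gives, for arbitrary real $s_j$,

$$\mathcal G\Big(\sum_js_jq_je_j^\top\Big)=\sum_j(2b_js_j-a_js_j^2)\le\sum_j\frac{b_j^2}{a_j},\tag{9}$$

with equality at $s_j=b_j/a_j$.

Now consider the hyperbolic rotations

$$Y(v)=Y+\sum_j\big((\cosh v_j-1)Ye_j+(\sinh v_j)q_j\big)e_j^\top .$$

They satisfy $Y(v)^\top HY(v)=I$, and their columns lie in $\mathrm{col}[Y,Z]$. Also

$$\phi_H(Y)-\phi_H(Y(v))=\sum_j\big(b_j\sinh2v_j-a_j\sinh^2v_j\big).$$

The maximum of the $j$-th term over $v_j$ is

$$\frac{a_j-\sqrt{a_j^2-4b_j^2}}2\in\Big[\frac{b_j^2}{a_j},\frac{2b_j^2}{a_j}\Big].\tag{10}$$

By (9), (10) and the optimality of the Ritz space, $\phi_H(Y)-\phi_H(X^+)\ge\mathcal G(Z)$.

For the converse estimate, note that the minimizer of $\phi_H$ is $H$-positive, so it meets $\mathcal T$ only in $0$. It therefore equals $\mathrm{col}(Y+Z_*)$ for some $Z_*$ with columns in $\mathcal T$ and $I+Z_*^\top HZ_*\succ0$. Decompose $Z_*$ as above. Its singular values are less than $1$, so the minimizer is $\mathrm{col}(Y(v))$ with $\tanh v_j=s_j$. Applying (10) and then the equality case of (9) to this decomposition yields

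$$\phi_H(Y)-\phi_H^*\le2\sum_jb_j^2/a_j\le2\max\mathcal G\le4\,\mathcal G(Z).\qquad∎$$

**Proof of Lemma 6.7.** After a congruence we may assume $B=I$. Let $U$ span the positive eigenspace of $H$, with $U^\top HU=I$. Let $P$ be the orthogonal projector onto that space. Then

$$PH^{-1}=UU^\top,\qquad\phi_H^*=\operatorname{tr}(PH^{-1}),\qquad\phi_{\tilde H}^*\ge\operatorname{tr}(P\tilde H^{-1}).$$

The last inequality holds because $\phi_{\tilde H}^*$ is the sum of the positive eigenvalues of $\tilde H^{-1}$. Since $\|\tilde H^{-1}\|\le5$ and $D^2\preceq2D$,

$$H^{-1}-\tilde H^{-1}=H^{-1}(D-D\tilde H^{-1}D)H^{-1}\preceq11\,H^{-1}DH^{-1}.$$

Consequently

$$\phi_H^*-\phi_{\tilde H}^*\le11\|D^{1/2}UU^\top\|_F^2\le22\operatorname{tr}(\Omega Y^\top DY)+44\|UU^\top-YY^\top\|_F^2 .\tag{11}$$

Write $Y=UC+W$, where the columns of $W$ lie in the negative eigenspace of $H$. Then $C^\top C=I-W^\top HW\succeq I$. Multiplying $U$ on the right by an orthogonal matrix, we may assume that $C$ is symmetric with $C\succeq I$. Then $\operatorname{tr}(U^\top(Y-U))=\operatorname{tr}(U^\top U(C-I))\ge0$, and so

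$$\|Y-U\|_F^2\le\|Y\|_F^2-\|U\|_F^2=\phi_H(Y)-\phi_H^* .$$

We have $\|Y\|^2\le5$ by assumption, and $\|U\|^2\le5$ by interlacing. Hence $\|UU^\top-YY^\top\|_F^2\le20(\phi_H(Y)-\phi_H^*)$. Insert this in (11). ∎

**Proof of Lemma 6.8.** Put $Q'=I-Q$ and $P_t=X_tX_t^\top$, so that $F_{t+1}=SF_tP_t+B(I-P_t)$. Initially $\|F_0\|\le1$ and $Q(F_0-B)=0$. Lemma 6.5 gives

$$\|Q'F_{t+1}\|\le\tfrac14\|Q'F_t\|+1,\qquad Q(F_{t+1}-B)=\big(SQ(F_t-B)+(S-I)QB\big)P_t .$$

By induction, $\|Q'F_t\|\le\frac43$ and $\|Q(F_t-B)\|\le t\xi\le\chi$. The bounds on $F_t$ and $D_t$ follow.

Let $\bar K=Q'KQ'$ and $\bar H=\bar K+\frac14B-BQB$. Then

$$\|K-\bar K\|\le2\xi,\qquad\|\tilde H_t-\bar H\|\le2\xi+2\chi+\chi^2\le5\chi .$$

By Weyl's inequality and Lemma 6.4, the generalized eigenvalues $\bar\lambda_i$ of $(\bar K,B)$ are within $4\xi$ of $\lambda_i-\lambda_k$.

The forms $B$, $\bar K$ and $\bar H$ are block diagonal for the decomposition $\mathbb R^n=\mathcal N\oplus\mathcal N^c$, where $\mathcal N^c=\{x:QBx=0\}$. We examine the two blocks.

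For nonzero $x\in\mathcal N$ we have $\bar Kx=0$ and $\|QBx\|^2\ge(x^\top Bx)^2/\|x\|^2\ge0.9\,x^\top Bx$. So the eigenvalues of $(\bar H,B)$ on $\mathcal N$ are at most $-0.65$.

On $\mathcal N^c$, the form $\bar H$ equals $\bar K+\frac14B$. The eigenvalues of $(\bar K,B)$ there are the $\bar\lambda_i$ with $k''-k$ zeros deleted. The deleted zeros are among the first $k''$ values, since all later values are at most $-1+4\xi$. Fix $i\le k$. If $\bar\lambda_i>0$, the $i$-th remaining value is $\bar\lambda_i$. Otherwise it lies in $[-4\xi,0]$, while $0\le\lambda_i-\lambda_k\le4\xi$. In both cases it is within $8\xi$ of $\lambda_i-\lambda_k$.

Thus the top $k$ eigenvalues of $(\bar H,B)$ are within $8\xi$ of the $d_i$, and the others are at most $-0.65$. Passing to $\tilde H_t$ moves each by at most $5\chi/0.9<6\chi$. ∎

**Proof of Theorem 6.1.** We work with the preconditioned pair, on the event that all draws are good.

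*The iteration is well defined.* We show by induction that

$$x^\top H_tx\ge\tfrac15\,x^\top Bx\qquad\text{for all }x\in\mathrm{col}(X_t).\tag{12}$$

Since $F_0V=(B-I)V$, we have $V^\top H_0V\succeq(-\xi+0.225-0.01)I$. This gives (12) for $t=0$.

For $x\in\mathrm{col}(X_t)$ we have $F_{t+1}x=SF_tx$. Lemma 6.5 then yields

$$x^\top(H_{t+1}-H_t)x\ge\|Q'F_tx\|^2-\|Q'SF_tx\|^2\ge x^\top D_{t+1}x\ge0 .\tag{13}$$

So (12) holds on $\mathrm{col}(X_t)$ with $H_{t+1}$ in place of $H_t$. The Ritz step cannot decrease any Ritz value, which completes the induction. In particular, $\Omega\preceq5I$ in Step 9.

By Lemma 6.8, $\tilde H_{t+1}$ is admissible and its generalized eigenvalues have modulus at least $\frac15$. Since $H_{t+1}\preceq\tilde H_{t+1}$ is positive on $\mathrm{col}(X_t)$, it is admissible too.

*The inner solves are accurate enough.* We have $-H_{t+1}\preceq(L+3)I$. So on $\mathcal T$,

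$$0.9I\preceq B-\omega_iH_{t+1}\preceq21L\,I .$$

The condition number is at most $24L$. After $3m$ steps, conjugate gradients has multiplied the squared energy error by at most $4\exp(-12m/\sqrt{24L})<\frac12$. Summed over the columns, that error is $\max\mathcal G-\mathcal G(Z)$. Hence Lemma 6.6 applies.

*Contraction.* Define

$$\Phi_t=\phi_{H_t}(X_t),\qquad a_t=\Phi_t-\phi_{H_{t+1}}(X_t),\qquad b_t=\phi_{H_{t+1}}(X_t)-\phi^*_{H_{t+1}} .$$

Lemma 6.6 gives $\Phi_t-\Phi_{t+1}\ge a_t+b_t/4$.

Let $Y$ be the basis in Step 9. By (13), $0\prec Y^\top H_tY\preceq I-Y^\top D_{t+1}Y$. Hence $(Y^\top H_tY)^{-1}\succeq I+Y^\top D_{t+1}Y$, and so $a_t\ge\operatorname{tr}(\Omega Y^\top D_{t+1}Y)$. Lemma 6.7 now gives

$$\Phi_t-\phi^*_{\tilde H_{t+1}}\le23a_t+881b_t\le3524\,(\Phi_t-\Phi_{t+1}).$$

By Lemma 6.8, $\phi^*_{\tilde H_{t+1}}\le\bar\phi:=\sum_{i\le k}1/d_i+280k\chi$. Therefore

$$\Phi_{t+1}-\bar\phi\le\big(1-\tfrac1{3524}\big)(\Phi_t-\bar\phi).$$

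Since $\Phi_0\le5k$, the choice of $t_*$ yields

$$\Phi_{t_*}\le\sum_{i\le k}\frac1{d_i}+285k\chi\le\sum_{i\le k}\frac1{d_i+\xi}+301k\chi .$$

*The trace error.* Write $\theta_i=\theta_i(X_{t_*})$ and $h_i=\theta_i-\lambda_k+\frac14+\xi$. Since $H_{t_*}\preceq K+\frac14B$, the $i$-th Ritz value of $(H_{t_*},B)$ on $\mathrm{col}(X_{t_*})$ is at most $h_i$. Thus $\sum_i1/h_i\le\Phi_{t_*}$ and $0<h_i\le d_i+\xi\le2\rho$. It follows that

$$e:=\sum_{i\le k}(\lambda_i-\theta_i)\le4\rho^2\sum_{i\le k}\Big(\frac1{h_i}-\frac1{d_i+\xi}\Big)\le1204\,k\rho^2\chi\le\frac{\delta\epsilon}4 .$$

Undoing the congruence and the scaling gives the same inequality for the original pair.

*From the trace to $\psi$.* For the output $X$, put $w_j=\|X^\top Bu_j\|^2\in[0,1]$. These numbers sum to $k$, so

$$e=\sum_{j\le k}(\lambda_j-\lambda_k)(1-w_j)+\sum_{j>k}(\lambda_k-\lambda_j)w_j .$$

The squared sines of the angles to $U_{k''}$ sum to $\sum_{j>k''}w_j\le e/\Delta_{k''}$. If $k'<k$, those to $U_{k'}$ sum to $\sum_{j\le k'}(1-w_j)\le e/\Delta_{k'}$. If $k'=k$, the two subspaces coincide. When $\delta\le\Delta_\dagger$, each sum is at most $\epsilon/4$. Since $-\log(1-x)\le2x$ on $[0,\frac12]$, we get $\psi\le\epsilon/2$.

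*Cost.* The quantities $\log\Gamma$, $\log(1/\zeta)$ and $t_*$ are all $O(\ell)$. The degrees in Step 2 grow geometrically and sum to $O(m\ell)$. Steps 3, 5 and 9 each consist of $O(\ell)$ rounds. A round uses $O(km)$ products with the preconditioned matrices and $O(nk^2m)$ further operations. By Lemma 6.3, each such product costs at most one product with the original $A$ and $O(\sqrt\kappa)$ with the original $B$. Only a constant number of $n\times k$ arrays are stored at any time. ∎

### B. The lower bound

**Proof of Lemma 6.9.** Let $\pi_j$ be the Chebyshev polynomials of the second kind, with $\pi_{-1}=0$. They are orthonormal for $\mu$, and their three-term recurrence gives $\int\partial_y\pi_j\,d\mu(y)=2\pi_{j-1}$. So the backward shift

$$J:\sum_j\pi_jc_j\mapsto\sum_j\pi_{j-1}c_j\qquad(c_j\in\mathbb R^t)$$

equals $\frac12\int\partial_y\,d\mu(y)$ and maps $\mathcal P$ into itself. It is a nilpotent contraction on $\mathcal P$.

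Let $C_0$ extract the coefficient $c_0$, so $\|C_0\|\le1$. The generating function of the $\pi_j$ gives

$$f(x)=C_0\,\mathcal R(x)f,\qquad\mathcal R(x)=\sum_j\pi_j(x)J^j=(I-2xJ+J^2)^{-1}.$$

Write $x=(z+z^{-1})/2$ with $z>1$. Then $\mathcal R(x)=(I-zJ)^{-1}(I-J/z)^{-1}$.

Consider the Möbius transform $\Psi=(zI-J)(I-zJ)^{-1}$ on $\mathcal P$. For every $f\in\mathcal P$,

$$\|(zI-J)f\|_\mu^2-\|(I-zJ)f\|_\mu^2=(z^2-1)\big(\|f\|_\mu^2-\|Jf\|_\mu^2\big)\ge0 .$$

So every singular value of $\Psi$ is at least $1$. Since $J$ is nilpotent, $\det\Psi=z^d$. Hence $s_j(\Psi)\le z^{d/j}$.

We have $(I-zJ)^{-1}=(z\Psi-I)/(z^2-1)$ and $\|(I-J/z)^{-1}\|\le z/(z-1)$. Therefore

$$s_j(\mathcal R(x))\le\frac{z^{d/j}}{z-1}\cdot\frac z{z-1}=\frac{z^{d/j}}{2(x-1)} .$$

For $x\in\{x_0,x_1\}$ we have $x-1\ge\gamma$ and $\log z\le\sqrt{2(x-1)}\le2\sqrt\gamma$. The resolvent identity gives $E=2\beta\,C_0\mathcal R(x_1)J\mathcal R(x_0)$. Now use $s_{2j-1}(XY)\le s_j(X)s_j(Y)$ with $j=\lceil r/2\rceil$. This gives

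$$s_r(E)\le2\beta\,\frac{e^{4\sqrt\gamma\,d/j}}{4\gamma^2}\le\frac\beta{2\gamma^2}\,e^{8\sqrt\gamma\,d/r}.\qquad∎$$

**Proof of Lemma 6.10.** Put

$$t=\Big\lfloor\frac{r\ell_0}{128\sqrt\gamma}\Big\rfloor+k,\qquad n_0=\Big\lfloor\frac{n-r}{t+2}\Big\rfloor .$$

For $C$ large, we have $\ell_0\ge\log n>256$. Together with $k\le2r$ and the assumption on $n$, this gives

$$t<\frac{r\ell_0}{64\sqrt\gamma},\qquad n_0\ge\frac n{6t},\qquad480\,t^3\le\gamma^2\sqrt n .\tag{14}$$

*The instance.* Let $y_1,\dots,y_{t+1}\in(-1,1)$ be the Gauss quadrature nodes for $\mu$. The weights are at most $1$, so

$$\|f\|_\mu^2\le\sum_i\|f(y_i)\|^2\qquad\text{whenever }\deg f\le t.\tag{15}$$

Let $\Lambda$ be diagonal, with $x_1$ repeated $r$ times. Fill its other entries with $x_0,y_1,\dots,y_{t+1}$, each repeated at least $n_0$ times. Set $M=O\Lambda O^\top$ with $O$ Haar orthogonal. This gives (a).

For (b), condition on the algorithm's random seed. Append a basis of its output to its queries, and pad to exactly $t$ queries. Write them as $Ov_1,\dots,Ov_t$.

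*Simulation.* There is a standard Gaussian matrix $G=[g_1,\dots,g_t]$, on an extended probability space, such that almost surely

$$v_j\in\operatorname{span}\{g_1,\dots,g_j,\Lambda v_1,\dots,\Lambda v_{j-1}\}\qquad(j\le t).\tag{16}$$

This is the construction in the proof of Lemma 4 of Shamir (2026), which we recall. Let $\mathcal L_j=\operatorname{span}\{v_i,\Lambda v_i:i\le j\}$. Condition on the first $j-1$ queries and answers, and on $v_i,g_i$ for $i<j$. Inductively, this fixes $O$ on $\mathcal L_{j-1}$ and leaves it Haar distributed on $\mathcal L_{j-1}^\perp$. It also fixes the next query. So the component of $v_j$ in $\mathcal L_{j-1}^\perp$ either vanishes or has a uniformly distributed direction.

In the first case, draw $g_j$ afresh. In the second, give that direction an independent chi-distributed length with $\dim\mathcal L_{j-1}^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal L_{j-1}$. In both cases $g_j$ is conditionally standard Gaussian, and $v_j\in\mathcal L_{j-1}+\mathbb Rg_j$. Revealing $v_j$ and then the answer $O\Lambda v_j$ conditions $O$ only on $\mathcal L_j$. This completes the induction and gives (16).

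*Lifting to polynomials.* For $f=\sum_ix^ic_i$ with $c_i\in\mathbb R^t$, put $\Theta f=\sum_i\Lambda^iGc_i$. Let $\mathcal P_0$ be the constant polynomials. By (16), we can successively choose $f_j\in\mathcal P_{j-1}$ with $\Theta f_j=v_j$ and set $\mathcal P_j=\mathcal P_{j-1}+\mathbb R\,xf_j$.

The identity $\partial_y(xf)=f+y\,\partial_yf$ shows inductively that each $\mathcal P_j$ is closed under every $\partial_y$. The space $\mathcal P=\mathcal P_t$ has dimension at most $2t$ and degree at most $t$. The output subspace lies in $O\Theta\mathcal P$.

*Consequence of success.* Let $G_y$ consist of the rows of $G$ at which $\Lambda$ equals $y$. The corresponding block of $\Theta f$ is $G_yf(y)$. By Markov's inequality, $\|G_{x_1}\|_F^2\le10rt$ with probability at least $0.9$.

An $n_0\times t$ standard Gaussian matrix has smallest singular value at least $\sqrt{n_0}-\sqrt t-u$, except with probability $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=\sqrt{n_0}/4$. By (14) and a union bound, with probability at least $0.9$ all the other $t+2$ blocks have smallest singular value at least $\sqrt{n_0}/2$.

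Assume both events. Suppose, for a contradiction, that every unit eigenvector for $x_1$ is within $\sqrt\epsilon$ of the output. Project that eigenspace onto the output. The result is an $r$-dimensional subspace whose principal angles to the eigenspace have squared tangent at most $2\epsilon$. Lift it to an $r$-dimensional subspace $\mathcal F\subseteq\mathcal P$. By (15), every $f\in\mathcal F$ satisfies

$$\frac{n_0}4\big(\|f\|_\mu^2+\|f(x_0)\|^2\big)\le20\,\epsilon rt\,\|f(x_1)\|^2 .$$

Put $\Xi=\sqrt{n_0/(80\epsilon rt)}$. By (14) and $r\le t$, we have $\Xi\ge n^{1/4}/(\gamma\sqrt\epsilon)\ge2$. Hence

$$\|f(x_1)-f(x_0)\|\ge\tfrac12\|f(x_1)\|\ge\tfrac\Xi2\|f\|_\mu\qquad(f\in\mathcal F).$$

So $s_r(E)\ge\Xi/2$. Lemma 6.9 with $d\le2t$ now gives

$$e^{16\sqrt\gamma\,t/r}\ge\frac{\gamma^2\Xi}\beta\ge\frac{n^{1/4}\gamma}{\beta\sqrt\epsilon}\ge e^{\ell_0/4}.$$

This contradicts the first inequality in (14). ∎

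**Proof of Theorem 6.2.** We embed the matrix $M$ of Lemma 6.10 in two ways.

*Products with $A$.* Take

$$\gamma=\frac{4\Delta}L,\qquad\beta=\frac{4\delta}L,\qquad A=\frac L4(M+I),\qquad B=I .$$

The spectrum lies in $[0,L]$. The first gap between distinct eigenvalues is $\delta$, and the second is at least $\Delta$.

*Products with $B$.* Take

$$\gamma=\frac{32\Delta}{\kappa L},\qquad\beta=\frac{32\delta}{\kappa L},\qquad A=\frac L\kappa I,\qquad B=\frac1\kappa I+\frac18(x_1I-M).$$

Then $\gamma\le1$ and $\kappa^{-1}I\preceq B\preceq I$. The generalized eigenvalues are positive. The two largest distinct ones are $L$ and $L/(1+4\delta/L)$, and the others are at most $L/(1+4(\delta+\Delta)/L)$. Since $4(\delta+\Delta)/L\le\frac12$, the first two gaps are at least $\delta$ and $\Delta$.

In both constructions, (5) holds and $\Delta_\dagger\ge\delta$. For $k=1$ this uses $\delta=\Delta$. Moreover $k'=r$, and $\mathrm{col}(U_{k'})$ is the eigenspace of $M$ for $x_1$. One matrix of the pair is known, and a product with the other is equivalent to a product with $M$.

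Suppose $\psi(X,\mathcal U)<\epsilon$. Since $\sin^2\vartheta\le-\log\cos^2\vartheta$, each $u\in\mathrm{col}(U_{k'})$ is within $\sqrt\epsilon\,\|u\|_B$ of $\mathrm{col}(X)$ in the $B$-norm. In both constructions, $u$ is an eigenvector for the smallest eigenvalue of $B$. So its Euclidean distance to $\mathrm{col}(X)$ is at most $\sqrt\epsilon\,\|u\|$.

Finally, $\ell_0=\log\frac{n\Delta}{\delta\epsilon}$ in both cases. The assumption on $n$ gives $\ell/3\le\ell_0\le\ell$, and it implies the hypothesis of Lemma 6.10 because $1/\gamma\le\kappa L/\Delta$. An algorithm with success probability $\frac23$ must therefore make more than $r\ell_0/(128\sqrt\gamma)$ products with the unknown matrix in the worst case. Since $r\ge k/2$, the two values of $\gamma$ give the two bounds. ∎
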